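# Adapting to unknown overlap and mixing in finite POMDPs: a nonasymptotic frontier for off-policy evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies estimation of a stationary policy value from one behavior trajectory of length $T$ in a finite partially observed Markov decision process. The model has policy overlap $L=\exp(\zeta)$, contraction $\alpha=\exp(-1/t_0)$, and latent stationary overlap $d_e\le Cd_b$. CausalSmith [2026] found the minimax rate for fixed $(t_0,\zeta)$ and large $T$, using an estimator tuned with $(t_0,\zeta,C)$, and left adaptation open. We determine which risk curves in $C$ are attainable, up to absolute constants and for all $T$, $t_0$ and $\zeta$.

Put $q_C=(C-1)/C$ and $n=T/\{L+(1-\alpha)^{-1}\}$. The optimal curves are

$$\Phi_w(C)=\min\Big\{1,\ \frac wn+\min_{k\ge0}\Big[q_C^2\alpha^{2k}+\frac{L^k}{n}\Big(1+\log_+\frac{L^k}{w}\Big)\Big]\Big\},\qquad w\ge1 .$$

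The risk curve of every estimator lies above one of them. Each is attained, from any initial state, by an estimator that uses none of $t_0,\zeta,C$. In particular, the minimax risk is within absolute constants of $\min\{1,\min_k[q_C^2\alpha^{2k}+L^k/n]\}$. For fixed $(t_0,\zeta)$, not knowing $C$ costs a factor of exact order $(\log T)^\beta$, where $\beta=2/(2+t_0\zeta)$.

## 1 Introduction

Off-policy evaluation uses data logged under one policy to estimate the reward of another. When part of the state is hidden, the basic tool is partial-history importance weighting (PHIW), which multiplies each reward by the policy ratios of the last $k+1$ actions. Suppose that the joint state forgets its past at rate $\alpha=\exp(-1/t_0)$ and that the ratios are at most $L=\exp(\zeta)$. Then the bias decays like $\alpha^k$ and the variance grows like $L^k/T$. Hu and Wager [2023] proved that the resulting squared-error rate $T^{-\beta}$, with $\beta=2/(2+t_0\zeta)$, is minimax.

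CausalSmith [2026, Theorem 1] added the condition $d_e\le Cd_b$ on the stationary joint-state laws and obtained the minimax rate

$$T^{-1}+T^{-\beta}q_C^{2(1-\beta)},\qquad q_C=\frac{C-1}{C}.\tag{1}$$

That theorem has two restrictions. First, its estimator must be given $t_0$ and $C$, both of which describe a state that is not observed. That paper lists adaptation to $C$, and its possible logarithmic cost, as an open problem. Second, (1) is proved for large $T$, with constants whose ratio is unbounded as $t_0\to\infty$ or $\zeta\to0$. It therefore does not determine how much data a slowly mixing system requires.

We remove both restrictions. Theorem 1 identifies the attainable risk curves $C\mapsto\Phi_w(C)$ up to absolute constants. The index $w$ is the factor by which an estimator's risk at $C=1$ exceeds the best possible risk there. This one number determines what can be achieved at all other radii. There are three consequences.

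1. The minimax risk is determined uniformly in all four parameters (Theorems 2 and 3). When $t_0\ge1$ or $\zeta\le1$, it is (1), capped at one, with $T$ replaced by the effective sample size $n=T/\{L+(1-\alpha)^{-1}\}$.
2. For fixed $(t_0,\zeta)$, an estimator with no tuning input has risk of order
$$T^{-1}+\Big(\frac{\log(2+Tq_C^2)}{T}\Big)^{\beta}q_C^{2(1-\beta)}.\tag{2}$$
No estimator that is parametric at $C=1$ has a smaller order at any radius (Theorem 4).
3. An estimator that attains $T^{-\beta}$ at one fixed $C>1$ cannot converge faster than $T^{-\beta}$ even at $C=1$. The logarithm is also unavoidable when $C>1$ is known and only $t_0$ is unknown (Theorem 4).

**Assumption interpretation.** Our lower bounds hold in the model class of CausalSmith [2026]. Our upper bounds hold in a larger class. It allows any initial law and any finite action set, and it replaces the pointwise overlap bound by $\|d_e-d_b\|_{\mathrm{TV}}\le q_C$.

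The main difficulty in the lower bound is the dependence on $t_0$. To reduce the sample size by the factor $(1-\alpha)^{-1}$, rewards must persist for about a mixing time. Contraction then forces the reward to be redrawn whenever the hidden state resets, so changes in the reward threaten to reveal the resets. We add extra redraws at a rate that makes the redraw times exactly independent Bernoulli variables. Even if all these times are revealed, the conditional probability that a stored signal survives $k$ given steps is at most $\alpha^k$.

Section 2 reviews related work. Section 3 defines the model, the estimator and the hard instances. Section 4 states the results and Section 5 discusses their scope. The appendices contain all proofs.

## 2 Related work

The closest results are those of Hu and Wager [2023] and CausalSmith [2026]. PHIW and the use of a hidden depth ladder in the lower bound come from the first paper, which also proposes choosing the depth by Lepski's method. From the second we take the radius $q_C$ and the bias bound $2q_C\alpha^k$. We also take its device of carrying a weakly biased sign up the ladder to keep $d_e/d_b$ bounded. We know of no earlier lower bound on the cost of adaptation in this model, and of no risk characterization that is uniform in $(t_0,\zeta)$.

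Logarithmic costs of adaptation are classical in the estimation of linear functionals [Lepski, 1991; Brown and Low, 1996; Cai and Low, 2005]. Our converse uses the constrained risk inequality of Brown and Low. Our estimator is a variant of Lepski's method, in the intersecting-intervals form of Goldenshluger and Nemirovski [1997]. Su et al. [2020] brought this principle to off-policy evaluation. Their mean-squared-error bound adds the failure probability of the intervals to the risk. Making that probability $O(1/T)$ introduces a logarithm at every depth, which (2) avoids near $C=1$.

Several ingredients are familiar. We use self-normalized weights [Precup et al., 2000] and intervals of empirical Bernstein type [Maurer and Pontil, 2009]. Lemma 1 is a Bernstein-type bound for Markov chains; see Paulin [2015] for related bounds and Sethuraman and Varadhan [2005] for the variance contraction behind it. A Markov system whose past output carries no information about its current state is a standard object in queueing theory [Burke, 1956; Melamed, 1979], and our redraw mechanism is of this kind.

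For fully observed states, parametric rates are available under stationary overlap and further regularity conditions [Liao et al., 2021; Mehrabi and Wager, 2025]. Recent POMDP lower bounds concern finite-horizon problems with history-dependent logging [Jajoo, 2026; Luo et al., 2026], which is a different experiment from ours.

## 3 Setup and estimands

Unless stated otherwise, $\lesssim$ and $\asymp$ hide absolute constants. We write $\log_+=\max(\log,0)$, $\nu(u)=\int u\,d\nu$ and $\operatorname{osc}(u)=\max u-\min u$. Depths $k$ are nonnegative integers.

**Definition 1** (Experiment). The joint state $S_t=(X_t,H_t)$ and the action $A_t$ take values in finite sets. Given the past and $S_t$, the action has law $b(\cdot\mid X_t)$. The pair $(Y_t,S_{t+1})$ is then drawn from a kernel $K(\cdot\mid S_t,A_t)$, with $Y_t\in[-1,1]$. An estimator is a $[-1,1]$-valued measurable function of $(X_t,A_t,Y_t)_{t=0}^{T-1}$, the behavior policy $b$, and the target policy $e(a\mid x)$.

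For $p\in\{b,e\}$, let $P_p$ be the joint-state transition matrix under policy $p$. Fix $t_0,\zeta>0$ and $C\ge1$, and put

$$\alpha=\exp(-1/t_0),\quad L=\exp(\zeta),\quad \tau=\frac1{1-\alpha},\quad n=\frac{T}{L+\tau},\quad q=q_C=\frac{C-1}{C}.$$

Note that $\tau\ge\max(1,t_0)$.

**Assumption 1** (Policy overlap). $e(a\mid x)\le L\,b(a\mid x)$ for all $a,x$.

**Assumption 2** (Uniform contraction). $\|\mu P_p-\mu'P_p\|_{\mathrm{TV}}\le\alpha\|\mu-\mu'\|_{\mathrm{TV}}$ for $p\in\{b,e\}$ and all laws $\mu,\mu'$.

Thus $P_p$ has a unique stationary law $d_p$, and $\operatorname{osc}(P_pu)\le\alpha\operatorname{osc}(u)$. The estimand is $\theta=d_e(g)$, where $g(s)$ is the mean one-step reward in state $s$ under $e$.

**Assumption 3** (Latent stationary overlap). $d_e(s)\le C\,d_b(s)$ for all $s$.

**Assumption 4** (Stationary start). $S_0\sim d_b$.

**Definition 2** (Classes and risks). The class $\mathcal M_T(t_0,\zeta,C)$ consists of all binary-action experiments that satisfy Assumptions 1–4. The class $\mathcal M_T^+(t_0,\zeta,C)$ consists of all experiments that satisfy Assumptions 1–2 and $\|d_e-d_b\|_{\mathrm{TV}}\le q_C$. Set

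$$R_T(t_0,\zeta,C;\tilde\theta)=\sup_{M\in\mathcal M_T(t_0,\zeta,C)}\mathbb E_M(\tilde\theta-\theta)^2,\qquad R_T(t_0,\zeta,C)=\inf_{\tilde\theta}R_T(t_0,\zeta,C;\tilde\theta).$$

Assumption 3 gives $(d_e-d_b)_+\le q_Cd_e$, so $\mathcal M_T\subset\mathcal M_T^+$. These risks coincide with those of CausalSmith [2026]. That paper bounds rewards only on state–action pairs of positive behavior probability, but clipping the rewards elsewhere changes neither the data law nor $\theta$.

**Definition 3** (Frontiers). For $w\ge1$, let $v_k(w)=n^{-1}L^k\{1+\log_+(L^k/w)\}$, and set

$$\Phi_w(C)=\min\Big\{1,\ \frac wn+\min_k\big[q^2\alpha^{2k}+v_k(w)\big]\Big\},\qquad \Psi(C)=\min\Big\{1,\ \min_k\Big[q^2\alpha^{2k}+\frac{L^k}n\Big]\Big\}.$$

Our estimator starts from immediate weighting and moves only as far as deeper histories require.

**Definition 4** (Interval). Let $\nu$ be a finite measure on $[-1,1]$ and let $s>0$. If $\nu(1)<1/2$, set $I(\nu,s)=[-1,1]$. Otherwise put $\hat m=\int y\,\nu(dy)/\nu(1)$ and $\hat V=\int(y-\hat m)^2\nu(dy)$, and set

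$$I(\nu,s)=\Big\{z\in[-1,1]:\ |z-\hat m|\le16\sqrt{s\hat V}+176s\Big\}.$$

**Definition 5** (Projected partial-history estimator $\hat\theta^w$). Let $\rho_t=e(A_t\mid X_t)/b(A_t\mid X_t)$. Let $\hat\theta_0$ be $T^{-1}\sum_t\rho_tY_t$ clipped to $[-1,1]$. Let $L_\star$ be the maximum of $e/b$ over cells with $b>0$. If $L_\star=1$, return $\hat\theta_0$.

Otherwise let $h$ be the least integer with $L_\star^h\ge4$, and put $\Lambda=L_\star^h$ and $N=\lfloor T/(2h)\rfloor$. Define block weights and block rewards by

$$\varrho_i=\prod_{t=ih}^{ih+h-1}\rho_t,\qquad W_i=\frac1h\sum_{t=ih}^{ih+h-1}Y_t .$$

For each level $j=1,\dots,N$, define a measure $\hat\nu_j$ and numbers $\ell_j,s_j$ by

$$\hat\nu_j(u)=\frac1N\sum_{i=0}^{N-1}\varrho_i\cdots\varrho_{i+j-1}\,u(W_{i+j-1}),\qquad \ell_j=1+\log_+\frac{\Lambda^{j-1}}w,\qquad s_j=\frac{800\,\ell_j\Lambda^j}N .$$

Put $z_0=\hat\theta_0$, and let $z_j$ be the point of $I_j=I(\hat\nu_j,s_j)$ closest to $z_{j-1}$. Return $\hat\theta^w=z_N$.

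The rule uses only the data, the two policies and $w$. Only $O(\log T)$ levels need to be computed, since $I_j=[-1,1]$ once $s_j\ge1$.

The lower bounds use two families. Both have one observed state, policies $b(1)=1/L$ and $e(1)=1$, and a stationary start. In both, the hidden state contains a *displayed sign* $Z_t\in\{-1,1\}$. The kernel draws a fresh fair bit $B_t\in\{0,1\}$ at each step and pays

$$Y_t=A_tB_tZ_t .$$

Put $\gamma=1-\alpha$ and $\lambda=2\gamma/(1+\gamma)$, so that $\gamma<\lambda<\min(1,2\gamma)$.

**Definition 6** (Two-state family $M_\delta$). Let $\delta\in[0,1]$. The hidden state is $Z_t$. At each step, with probability $\lambda$ and regardless of the action, there is a *refresh*: $Z_{t+1}$ is a new sign with mean $\delta$. Otherwise $Z_{t+1}=Z_t$.

This model has $d_e=d_b$, contraction coefficient $1-\lambda<\alpha$, and value $\delta/2$. Hence it lies in $\mathcal M_T(t_0,\zeta,1)$.

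**Definition 7** (Hidden-reset family $M_{k,\varepsilon}$). Let $k\ge0$ and $\varepsilon\in[0,1]$. The hidden state is $(J_t,U_t,Z_t)$, with a position $J_t\in\{\mathrm{idle},0,\dots,k,\mathrm{spent}\}$ and a *stored sign* $U_t\in\{-1,1\}$. Step $t$ proceeds as follows, using fresh randomness throughout.

1. A *reset* occurs with probability $\gamma$.
2. The refresh indicator $\xi_t$ equals $1$ on a reset. Without a reset, it is $0$ if $J_t$ is idle and Bernoulli$(\lambda)$ otherwise.
3. A provisional pair $(J',U')$ is formed.
   - If there is a reset or $J_t$ is idle, a *launch* occurs with probability $\lambda/2$. Then $J'=0$, and $U'$ has mean $\varepsilon A_t(1-B_t)$. Without a launch, $J'$ is idle and $U'$ is fair.
   - If there is no reset and $J_t\in\{0,\dots,k\}$, then $J'=\min(J_t+1,k)$. The sign $U'$ equals $U_t$ if $A_t=1$ and is a new fair sign if $A_t=0$.
   - If there is no reset and $J_t$ is spent, then $J'$ is spent and $U'$ is fair.
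4. If $\xi_t=1$ and $J'=k$, a *release* occurs: $Z_{t+1}=U'$, the position becomes spent, and $U_{t+1}$ is a new fair sign. Otherwise $(J_{t+1},U_{t+1})=(J',U')$, and $Z_{t+1}$ is a new fair sign if $\xi_t=1$ and equals $Z_t$ if $\xi_t=0$.

## 4 Main results

The first theorem is the master statement. It describes the risk at all radii at once.

**Theorem 1** (Adaptation frontier). *There are absolute constants $0<c_1\le c_2$ such that the following hold for all $T\ge1$ and all $t_0,\zeta>0$.*

*(i) For every $w\ge1$, $C\ge1$ and $M\in\mathcal M_T^+(t_0,\zeta,C)$,*
$$\mathbb E_M(\hat\theta^w-\theta)^2\le c_2\,\Phi_w(C).$$

*(ii) Let $\tilde\theta$ be any estimator, and put $w=\max\{1,\ nR_T(t_0,\zeta,1;\tilde\theta)\}$. Then*
$$R_T(t_0,\zeta,C;\tilde\theta)\ge c_1\,\Phi_w(C)\qquad\text{for every }C\ge1 .$$

Thus every estimator, including one that is given $t_0$ and $\zeta$, is matched at all radii by some $\hat\theta^w$, up to the factor $c_2/c_1$. Choosing $w$ for a known radius gives the minimax risk.

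**Theorem 2** (Nonasymptotic minimax risk). *For all $T\ge1$, $t_0,\zeta>0$ and $C\ge1$,*
$$c_1\Psi(C)\le R_T(t_0,\zeta,C)\le2c_2\Psi(C).$$

For example, the minimax risk at $C=1$ is of order $\min\{1,(L+\tau)/T\}$. The costs of poor overlap and slow mixing therefore add. The minimum over integer $k$ matters only when mixing is very fast and overlap is very poor. Otherwise the frontiers have closed forms.

**Theorem 3** (Closed forms). *Put $\beta=2/(2+t_0\zeta)$, $\mathfrak h=n^{-\beta}q_C^{2(1-\beta)}$ and $D=\exp(2\min\{1/t_0,\zeta\})$. Both ratios*

$$\frac{\Psi(C)}{\min\{1,\ n^{-1}+\mathfrak h\}}\qquad\text{and}\qquad\frac{\Phi_w(C)}{\min\big\{1,\ w/n+\mathfrak h\,[1+\log_+(n\mathfrak h/w)]^\beta\big\}}$$

*lie in $[1/2,\,3D]$. In particular, they are bounded above and below by absolute constants when $t_0\ge1$ or $\zeta\le1$.*

For fixed $(t_0,\zeta)$, Theorems 2 and 3 recover (1), now for every $T\ge1$. The last theorem gives the cost of adaptation in that regime.

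**Theorem 4** (Price of adaptation). *Fix $t_0,\zeta>0$. Here constants may depend on $t_0$ and $\zeta$, on a radius that is declared fixed, and on the constants in the hypotheses.*

*(a) The risk $R_T(t_0,\zeta,C;\hat\theta^1)$ has order (2), uniformly in $T$ and $C$. Any estimators with risk $O(1/T)$ at $C=1$ have risk at least of order (2), uniformly in $T$ and $C$.*

*(b) For $T\ge2$,*
$$\inf_{\tilde\theta}\ \sup_{C\ge1}\ \frac{R_T(t_0,\zeta,C;\tilde\theta)}{R_T(t_0,\zeta,C)}\asymp(\log T)^\beta .$$

*(c) Fix $C>1$. If $R_T(t_0,\zeta,C;\tilde\theta_T)=O(T^{-\beta})$, then $R_T(t_0,\zeta,1;\tilde\theta_T)\gtrsim T^{-\beta}$ for large $T$.*

*(d) Fix $C>1$. Suppose that $R_T(t,\zeta,C;\tilde\theta_T)\le T^{-2/(2+t\zeta)+o(1)}$ for each $t<t_0$ sufficiently close to $t_0$. Then $R_T(t_0,\zeta,C;\tilde\theta_T)\gtrsim(\log T/T)^\beta$ for large $T$.*

## 5 Discussion and limitations

The surface (1) is the lower envelope of the attainable curves, and no single estimator attains all of it. An analyst who does not know $C$ has one choice to make, namely how much risk to accept at $C=1$. The choice $w=1$ is minimax whenever $nq_C^2$ is bounded, and it loses a power of $\log(nq_C^2)$ beyond that. A larger $w$ removes the loss at the radius whose minimax risk is $w/n$, and gives up any gain at smaller radii.

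**Limitations.** Like (1), our frontier is uniform over finite alphabets. The hard instance at depth $k$ has $4(k+3)$ hidden states, and we make no claim about fixed alphabets. Theorem 1 classifies risk curves in $C$ for each $(t_0,\zeta)$; it does not classify all joint risk surfaces in $(t_0,C)$. The behavior policy must be known. The constants in Definitions 4 and 5 were chosen to shorten the proofs and are conservative. Unlike those of CausalSmith [2026], our proofs have not been machine-checked.

# Appendices

## A Proofs and auxiliary constructions

### A.1 Upper-bound ingredients

We repeatedly use $\exp(x)\le1+x+x^2$ for $|x|\le1$.

**Lemma 1** (Exponential moment for a contracting chain). *Let $(\mathsf S_i)$ be a finite Markov chain with any initial law. Suppose its $p$-step kernel contracts total variation by a factor $a\le1/64$. If $\|f\|_\infty\le1/(4p)$, then*

$$\log\mathbb E\exp\sum_{i<N}f(\mathsf S_i)\le\sum_{i<N}\mathbb Ef(\mathsf S_i)+4p\sum_{i<N}\mathbb Ef(\mathsf S_i)^2 .$$

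*Proof.* 1. Suppose first that $p=1$, and let $P$ be the kernel. Cauchy–Schwarz gives
$$(Pu(s)-Pu(s'))^2\le2a\{Pu^2(s)+Pu^2(s')\}.$$
Center $u$ under the law of $\mathsf S_{i+1}$ and average over two independent copies of $\mathsf S_i$. This yields $\operatorname{Var}Pu(\mathsf S_i)\le2a\operatorname{Var}u(\mathsf S_{i+1})$.

2. Put $F_N=0$ and $F_i=f+\log P\exp(F_{i+1})$. Let $\sigma_i^2=\operatorname{Var}F_i(\mathsf S_i)$. Suppose $\operatorname{osc}(F_{i+1})\le1$, and let $u=\exp(F_{i+1}-\min F_{i+1})$. Then $1\le u\le\exp(1)$, and the logarithm is 1-Lipschitz on $[1,\infty)$. Hence $\operatorname{osc}(F_i)\le1/2+2a\le1$. By Step 1,
$$\sigma_i\le\|f(\mathsf S_i)\|_2+\exp(1)\sqrt{2a}\,\sigma_{i+1}\le\|f(\mathsf S_i)\|_2+\sigma_{i+1}/2 .$$
By backward induction both bounds hold for all $i$. The triangle inequality in $\ell^2$ gives $\sum_i\sigma_i^2\le4\sum_i\mathbb Ef(\mathsf S_i)^2$.

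3. Let $\psi_i=\log\mathbb E\exp F_i(\mathsf S_i)$. Since $\operatorname{osc}(F_i)\le1$, we have $\psi_i\le\mathbb EF_i(\mathsf S_i)+\sigma_i^2$. Jensen's inequality gives $\mathbb EF_i(\mathsf S_i)\le\mathbb Ef(\mathsf S_i)+\psi_{i+1}$. Summing over $i$ bounds $\psi_0$, which is the left side of the claim.

4. For general $p$, apply Hölder's inequality with equal exponents to the $p$ residue classes of $i$. Then apply the case $p=1$ to $pf$ on each class. ∎

Now let $M\in\mathcal M_T^+(t_0,\zeta,C)$. Let $\mathcal F_t=\sigma(S_0,A_0,Y_0,\dots,S_t)$, and let $\mathbb E^e_s$ denote expectation under the target policy started at $s$. Multiplying by policy ratios changes the policy from $b$ to $e$, so

$$\mathbb E\big[\varrho_i\cdots\varrho_{i+j-1}\,u(W_{i+j-1})\mid\mathcal F_{ih}\big]=\mathbb E^e_{S_{ih}}u(W_{j-1}).\tag{3}$$

Consequently $\nu_j=\mathbb E\hat\nu_j$ is a probability measure. It is the law of $W_{j-1}$ under $e$, started from $\bar d=N^{-1}\sum_{i<N}\mathrm{Law}(S_{ih})$. Write $m_j$ and $V_j$ for its mean and variance.

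**Lemma 2** (Exponential moment for weighted block rewards). *For $1\le j\le N$, put $\epsilon_j=200\max\{\Lambda^j,\tau/h\}/N$. If $\|u\|_\infty\le1/\epsilon_j$, then*

$$\log\mathbb E\exp\hat\nu_j(u)\le\nu_j(u)+\epsilon_j\,\nu_j(u^2).\tag{4}$$

*Proof.* 1. For $0\le l\le j$, define
$$G_{i,l}(f)=\mathbb E\big[\varrho_i\cdots\varrho_{i+j-1}f(W_{i+j-1})\mid\mathcal F_{(i+l)h}\big],\qquad G_l=\sum_{i<N}G_{i,l}.$$
The map $G_{i,l}$ is linear and positive, and $G_{i,l}(1)=\varrho_i\cdots\varrho_{i+l-1}\le\Lambda^l$. Therefore $|G_{i,l}(f)|\le\Lambda^l\|f\|_\infty$ and $G_{i,l}(f)^2\le\Lambda^lG_{i,l}(f^2)$. If $l\ge1$ and $\Lambda^l\|f\|_\infty\le1$, it follows that
$$\mathbb E\big[\exp G_{i,l}(f)\mid\mathcal F_{(i+l-1)h}\big]\le\exp G_{i,l-1}(f+\Lambda^lf^2).$$
Successive conditioning in $i$ gives
$$\mathbb E\exp\{G_l(f)-G_{l-1}(f+\Lambda^lf^2)\}\le1.\tag{5}$$

2. Let $p=\lceil5\tau/h\rceil$, so that $\alpha^{hp}\le\exp(-5)<1/64$. Since $\Lambda\ge4$, we have $32(\Lambda^j+p)\le N\epsilon_j$. Thus $f=u/N$ satisfies $\|f\|_\infty\le1/\{32(\Lambda^j+p)\}$.

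Put $\omega_l=2^{l-j-2}$ for $1\le l\le j$, and $\omega_0=1-\sum_{l\ge1}\omega_l>1/2$. Then $\sum_{l\ge1}\Lambda^l/\omega_l\le8\Lambda^j$. Define $f_j=f$ and $f_{l-1}=f_l+\Lambda^lf_l^2/\omega_l$. Backward induction gives, pointwise,
$$0\le f_l-f\le32\Lambda^jf^2\le|f|,\qquad\text{and hence}\qquad|f_l|\le2|f| .$$

3. For $l\ge1$, inequality (5) applies to $f_l/\omega_l$ and gives
$$\mathbb E\exp\big[\{G_l(f_l)-G_{l-1}(f_{l-1})\}/\omega_l\big]\le1 .$$
Write $\hat\nu_j(u)=G_j(f_j)$ as $G_0(f_0)$ plus these differences. Hölder's inequality with weights $\omega_0,\dots,\omega_j$ yields
$$\log\mathbb E\exp\hat\nu_j(u)\le\omega_0\log\mathbb E\exp\{G_0(f_0)/\omega_0\}.$$

4. By (3), $G_0(f_0)=\sum_i\phi(S_{ih})$ with $\phi(s)=\mathbb E_s^ef_0(W_{j-1})$. We have $\|\phi/\omega_0\|_\infty\le4\|f\|_\infty\le1/(4p)$. Jensen's inequality gives $\sum_i\mathbb E\phi(S_{ih})^2\le4N\nu_j(f^2)$. Lemma 1, applied to the chain $(S_{ih})_i$, bounds the last display by
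$$N\nu_j(f_0)+32pN\nu_j(f^2)\le N\nu_j(f)+32(\Lambda^j+p)N\nu_j(f^2).$$
This is at most the right side of (4). ∎

The next bound on the distance to the interval is proportional to the variance. This matters when $\zeta\tau$ is small, because block rewards then have small variance.

**Lemma 3** (Interval error and length). *Let $\hat\nu$ be a random finite measure on $[-1,1]$ whose expectation $\nu$ is a probability measure with mean $m$ and variance $V$. Suppose that $\log\mathbb E\exp\hat\nu(u)\le\nu(u)+\epsilon\nu(u^2)$ whenever $\|u\|_\infty\le1/\epsilon$. Then, for every $s>0$, the interval $I=I(\hat\nu,s)$ satisfies*

$$\mathbb E\operatorname{dist}(m,I)^2\lesssim\epsilon V\exp\Big(-\frac{s}{2\epsilon}\Big),\qquad\mathbb E|I|^2\lesssim sV+s^2+\epsilon^2 .$$

*Proof.* Put $u(y)=y-m$, $\Xi=\hat\nu(u)$, $x=s/\epsilon$ and $\sigma=\sqrt{sV}+2s$. Note that $|u|\le2$.

1. Let $a=x/\sigma$. Then $\|au\|_\infty\le1/\epsilon$ and $\epsilon a^2V\le x$. The hypothesis for $\pm au$ gives
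$$\mathbb E\cosh(a\Xi)-1\le\exp(\epsilon a^2V)-1\le\epsilon a^2V\exp(x).$$
Also $\cosh z-1=8\sinh^2(z/4)\cosh^2(z/4)\ge z^2\exp(|z|/2)/8$. Hence the event $\mathcal E_1=\{|\Xi|>4\sigma\}$ satisfies
$$\mathbb E[\Xi^2;\mathcal E_1]\le8\epsilon V\exp(-x).$$

2. If $V<64s$, let $\mathcal E_2$ be empty. Otherwise let $\mathcal E_2=\{\hat\nu(u^2)<V/2\}$. In that case, apply the hypothesis to $-u^2/(16\epsilon)$ and use $\nu(u^4)\le4V$. Markov's inequality gives $\mathbb P(\mathcal E_2)\le\exp\{-V/(64\epsilon)\}\le\exp(-x)$. Moreover $\sigma\le\frac54\sqrt{sV}$. In both cases,
$$\mathbb E[\Xi^2;\mathcal E_2\setminus\mathcal E_1]\le25\,\epsilon Vx\exp(-x).$$

3. If $\hat\nu(1)<1/2$, then $m\in I$. Otherwise $|\hat m-m|\le2|\Xi|$ and
$$\hat V=\hat\nu(u^2)-\Xi(\hat m-m)\ge\hat\nu(u^2)-2|\Xi| .$$
Suppose that neither $\mathcal E_1$ nor $\mathcal E_2$ occurs. If $V\ge64s$, then $V/2\le\hat V+10\sqrt{sV}\le\hat V+V/4+100s$. So $V\le4\hat V+400s$, and this also holds when $V<64s$. Therefore
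$$|\hat m-m|\le8\sigma\le16\sqrt{s\hat V}+176s,$$
and $m\in I$. In all cases, $\operatorname{dist}(m,I)\le2|\Xi|\,\mathbf 1_{\mathcal E_1\cup\mathcal E_2}$. Steps 1 and 2 now prove the first bound.

4. When $\hat V$ is defined, it is at most $\hat\nu(u^2)$, whose expectation is $V$. The hypothesis for the constant function $-1/(4\epsilon)$ gives $\mathbb P\{\hat\nu(1)<1/2\}\le\exp\{-1/(16\epsilon)\}\lesssim\epsilon^2$. These two facts prove the second bound. ∎

**Lemma 4** (Bias and variance). *Put $\Delta=\|d_b-d_e\|_{\mathrm{TV}}$.*

*(i) $\Delta\le\min\{q,\zeta\tau\}$.*

*(ii) $\mathbb E(\hat\theta_0-\theta)^2\lesssim\Delta^2+1/n$.*

*(iii) For $1\le j\le N$, $\ |m_j-\theta|\le2\Delta\alpha^{(j-1)h}+8\tau/T$ and $V_j\lesssim\min\{1,\tau/h\}$.*

*Proof.* 1. Assumption 1 gives $\|b(\cdot\mid x)-e(\cdot\mid x)\|_{\mathrm{TV}}\le1-1/L\le\zeta$. The identity $d_b-d_e=d_b(P_b-P_e)+(d_b-d_e)P_e$ then gives $\Delta\le\zeta+\alpha\Delta$. The bound $\Delta\le q$ is part of the definition of the class.

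2. Run a policy $p\in\{b,e\}$ from any initial law. Let $Q_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[Q_t\mid\mathcal F_t]=g(S_t)$, $\mathbb E|Q_t|\le1$ and $\mathbb EQ_t^2\le B$. For $t'>t$, contraction gives $|\mathbb E[Q_{t'}\mid\mathcal F_{t+1}]-d_p(g)|\le2\alpha^{t'-t-1}$. Expanding the square, we obtain for every $r\ge1$
$$\mathbb E\Big(\frac1r\sum_{t<r}Q_t-d_p(g)\Big)^2\le\frac{2B+2+8\tau}{r}.$$
Take $p=b$, $Q_t=\rho_tY_t$, $B=L$ and $r=T$. Since $|d_b(g)-\theta|\le2\Delta$ and clipping does not increase the error, this proves (ii). Taking $p=e$, $Q_t=Y_t$, $B=1$ and $r=h$ gives $V_j\lesssim\tau/h$. Trivially $V_j\le1$.

3. Let $\psi=h^{-1}\sum_{l<h}P_e^{(j-1)h+l}g$. Then $m_j=\bar d(\psi)$ and $\theta=d_e(\psi)$. Contraction gives
$$\operatorname{osc}(\psi)\le2\alpha^{(j-1)h}\min\Big\{1,\frac{\tau(1-\alpha^h)}h\Big\},\qquad\|\bar d-d_b\|_{\mathrm{TV}}\le\frac1{N(1-\alpha^h)}.$$
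Hence $|m_j-\theta|\le2\Delta\alpha^{(j-1)h}+2\tau/(Nh)$. Finally, $N\ge1$ implies $Nh\ge T/4$. ∎

**Lemma 5** (Successive projections). *Put $I_0=\{\hat\theta_0\}$. For every $0\le j_*\le N$,*
$$|\hat\theta^w-\theta|\le|I_{j_*}|+\max_{j_*\le j\le N}\operatorname{dist}(\theta,I_j).$$

*Proof.* Since $z_{j_*}\in I_{j_*}$, we have $|z_{j_*}-\theta|\le|I_{j_*}|+\operatorname{dist}(\theta,I_{j_*})$. It remains to show that $|z_j-\theta|\le\max\{|z_{j-1}-\theta|,\operatorname{dist}(\theta,I_j)\}$. This is clear if $z_j=z_{j-1}$. Otherwise, by symmetry, assume $z_{j-1}<z_j=\min I_j$. If $\theta\le z_j$, then $|z_j-\theta|=\operatorname{dist}(\theta,I_j)$. If $\theta>z_j$, then $z_j$ is closer to $\theta$ than $z_{j-1}$ is. ∎

### A.2 Lower-bound ingredients

We use stationary versions of the models, indexed by $t\in\mathbb Z$. In $M_{k,\varepsilon}$, call the record of positions, resets, launches and refreshes the *skeleton*. It is independent of the actions and the bits, and its law depends on neither $\varepsilon$ nor the policy. Say that the ladder *survives* step $t$ if $J_t$ is not idle and there is no reset at $t$.

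A release at step $t$ comes from a launch at some step $t'\le t-k$, and it requires survival of steps $t-k+1,\dots,t$. Each launch produces at most one release. Hence, given the skeleton, the actions and the bits, the signs $Z_{t+1}$ at refresh times $t$ are independent. They are fair except at releases, where the mean is

$$\varepsilon(1-B_{t'})A_{t'}A_{t'+1}\cdots A_t.\tag{6}$$

**Lemma 6** (Refresh law and survival). *In $M_{k,\varepsilon}$, the indicators $\xi_t$ are independent Bernoulli$(\lambda)$ variables. For every finite $F\subset\mathbb Z$, almost surely,*
$$\mathbb P\big(\text{the ladder survives every step in }F\mid(\xi_t)_{t\in\mathbb Z}\big)\le\alpha^{|F|}.$$

*Proof.* Group the positions into two classes, idle and not idle. The class is a Markov chain. Its transition probabilities, jointly with $\xi_t=1$ and $\xi_t=0$ respectively, are

$$\Gamma_1=\begin{pmatrix}\gamma(1-\lambda/2)&\gamma\lambda/2\\ \gamma(1-\lambda/2)&\gamma\lambda/2+\alpha\lambda\end{pmatrix},\qquad\Gamma_0=\begin{pmatrix}\alpha(1-\lambda/2)&\alpha\lambda/2\\0&\alpha(1-\lambda)\end{pmatrix}.$$

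The choice of $\lambda$ gives $\gamma(1-\lambda/2)=\lambda/2$ and $\alpha(1-\lambda/2)=1-\lambda$. So both columns of $\Gamma_x$ sum to $p_x$, where $p_1=\lambda$ and $p_0=1-\lambda$. The row vector $\pi=(1/2,1/2)$ therefore satisfies $\pi\Gamma_x=p_x\pi$. It is the stationary law, and any finite refresh word $(x_t)$ has probability $\prod_tp_{x_t}$.

Requiring survival at a step replaces $\Gamma_x$ by $\Gamma_x'=\operatorname{diag}(0,\alpha p_x)$, and $\pi\Gamma'_x\le\alpha p_x\pi$ coordinatewise. All these matrices are nonnegative. Hence a word on an interval containing $F$, together with survival on $F$, has probability at most $\alpha^{|F|}\prod_tp_{x_t}$. Let the interval increase to $\mathbb Z$ and apply martingale convergence. ∎

In particular, $M_{k,0}$ has the same data law as the two-state model $M_0$.

**Lemma 7** (Membership and value). *If $\varepsilon\le q_C$, then $M_{k,\varepsilon}\in\mathcal M_T(t_0,\zeta,C)$. Its value is at least $\varepsilon\alpha^k/36$.*

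*Proof.* 1. A reset has probability $1-\alpha$. On a reset, the law of the next state does not depend on the current state. This gives Assumption 2. Assumptions 1 and 4 hold by construction.

2. Condition on the skeleton. The sign $U_t$ can be biased only if $J_t\in\{0,\dots,k\}$. The sign $Z_t$ can be biased only if the last refresh was a release, and then $J_t$ is spent. So one of the two signs is fair and independent of the other. The other has mean $\mu\in\{0,\varepsilon/2\}$ under $e$, and mean in $[0,\mu]$ under $b$. Averaging over the skeleton gives $d_e\le(1+\varepsilon/2)d_b$. Since $\varepsilon\le q_C\le C-1$, Assumption 3 holds.

3. A given step is a launch with a refresh with probability $\gamma\lambda/2$. It is a launch without a refresh with probability $\alpha\lambda/4=\gamma(1-\lambda)/2$. So, for every $k\ge0$, a given step is the first of its ladder with $J'=k$ with probability $\gamma\alpha^k/2$. Conditionally on this, that step has a refresh with probability $\lambda$.

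From a position that is not idle, a step has no refresh with probability $1-p=\alpha(1-\lambda)$, where $p=\gamma+\alpha\lambda$. Summing over the waiting time, a given step is a release with probability $\gamma\alpha^k\lambda/(2p)$. A released sign is displayed for $1/p$ steps on average.

Under $e$, the released sign has mean $\varepsilon/2$ by (6), and $\mathbb EY_t=\mathbb EZ_t/2$. Since $1\le\lambda/\gamma\le2$,
$$\theta=\frac\varepsilon4\cdot\frac{\gamma\lambda\alpha^k}{2p^2}\ge\frac{\varepsilon\alpha^k}8\cdot\frac{\gamma\lambda}{(\gamma+\lambda)^2}\ge\frac{\varepsilon\alpha^k}{36}.\qquad∎$$

Write $\chi^2(M)$ for the chi-square divergence of the data law of $M$ from that of $M_0$.

**Lemma 8** (Observed divergence). *For all $k\ge0$ and $\varepsilon,\delta\in[0,1]$,*
$$\log\{1+\chi^2(M_{k,\varepsilon})\}\le(1+4n)\,\varepsilon^2\alpha^{2k}L^{-k-1},\qquad\log\{1+\chi^2(M_\delta)\}\le(1+4n)\,\delta^2 .$$

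*Proof.* 1. Reveal $\mathcal R=\sigma(\xi_t,A_t,B_t:t\in\mathbb Z)$. By Lemma 6, these variables have the same law in all the models. For a refresh time $t$, let $t^+$ be the next one, and put $\mathcal D_t=(t,t^+]\cap\{0,\dots,T-1\}$. This is the set of observed times at which the sign $Z_{t+1}$ is displayed.

Let $\mathcal T$ be the set of refresh times with $\mathcal D_t\neq\emptyset$. Call $t\in\mathcal T$ *seen* if $A_iB_i=1$ for some $i\in\mathcal D_t$. The data are a function of the revealed variables and of the signs $Z_{t+1}$ at seen times. Under $M_0$ these signs are independent and fair given $\mathcal R$. Data processing and Parseval's identity on the cube give

$$1+\chi^2(M)\le\mathbb E\sum_{F\subset\mathcal T}\mathbf 1\{\text{all }t\in F\text{ are seen}\}\ \Big(\mathbb E_M\Big[\prod_{t\in F}Z_{t+1}\,\Big|\,\mathcal R\Big]\Big)^2.\tag{7}$$

2. Let $M=M_{k,\varepsilon}$. By (6), the conditional expectation in (7) equals $\varepsilon^{|F|}\mathbb P(\mathcal E_F\mid\mathcal R)$. Here $\mathcal E_F$ is the event that each $t\in F$ is a release whose launch time $t'$ satisfies $B_{t'}=0$ and $A_{t'}=\dots=A_t=1$.

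Suppose that $\mathcal E_F$ occurs and that all times in $F$ are seen. Let $t<u$ be consecutive elements of $F$, and let $u'$ be the launch time of $u$. A spent ladder must reset before it can launch again, so $t<t^+\le u'\le u-k$. A time $i\in\mathcal D_t$ with $B_i=1$ cannot equal $u'$, so it satisfies $t<i<u-k$. Therefore the following $\mathcal R$-measurable event $\mathcal H_F$ occurs:

- the windows $[t-k,t]$, for $t\in F$, are disjoint;
- all actions in these windows equal $1$;
- for each $t\in F$, the set $\mathcal D_t$ contains a time outside all the windows at which the action is $1$.

3. When the windows are disjoint, $\mathcal E_F$ requires survival of $k|F|$ specified steps. The skeleton is independent of the actions and bits, so Lemma 6 applies conditionally on $\mathcal R$. The term of (7) indexed by $F$ is thus at most $(\varepsilon^2\alpha^{2k})^{|F|}\mathbf 1_{\mathcal H_F}$. The actions are independent Bernoulli$(1/L)$ variables, so
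$$\mathbb P(\mathcal H_F\mid\xi)\le\prod_{t\in F}L^{-k-1}\min\{1,|\mathcal D_t|/L\}.$$
Summing over $F$, with $\eta=\varepsilon^2\alpha^{2k}L^{-k-1}$, gives
$$1+\chi^2(M)\le\mathbb E\prod_{t\in\mathcal T}\big(1+\eta\min\{1,|\mathcal D_t|/L\}\big).\tag{8}$$

4. For $M=M_\delta$, the conditional expectation in (7) is $\delta^{|F|}$. Given $\xi$, the events that different times $t$ are seen are independent, with probabilities at most $\min\{1,|\mathcal D_t|/L\}$. So (8) holds with $\eta=\delta^2$.

5. Since $\sum_t|\mathcal D_t|=T$, the right side of (8) is at most $\exp(\eta T/L)$. Since $|\mathcal T|-1$ is Binomial$(T-1,\lambda)$, it is also at most
$$(1+\eta)(1+\lambda\eta)^{T-1}\le\exp\{\eta(1+2T/\tau)\}.$$
Use the first bound if $L\ge\tau$, when $T/L\le2n$. Use the second otherwise, when $T/\tau\le2n$. ∎

**Lemma 9** (Constrained risk). *Let $\tilde\theta$ be any estimator, and write $R=R_T(t_0,\zeta,C;\tilde\theta)$ and $r=\mathbb E_{M_0}\tilde\theta^2$.*

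*(i) $R\gtrsim\min\{1,1/n\}$.*

*(ii) If $n\ge1$ and $w\ge\max\{1,nr\}$, then $R\gtrsim\min_k\{q^2\alpha^{2k}+v_k(w)\}$.*

*Proof.* 1. The model $M_0$ belongs to the class and has value zero, so $r\le R$. For any $M$ in the class, Cauchy–Schwarz gives $|\mathbb E_M\tilde\theta|\le\sqrt{r\{1+\chi^2(M)\}}$ and $|\mathbb E_M\tilde\theta-\theta(M)|\le\sqrt R$. This yields the inequality of Brown and Low [1996],
$$\theta(M)\le\sqrt R+\sqrt{r\{1+\chi^2(M)\}}.\tag{9}$$
Apply it to $M_\delta$ with $\delta^2=1/(1+4n)$. Lemma 8 gives $\delta/2\le3\sqrt R$, which proves (i).

2. Write $v_k=v_k(w)$ and $u_k=\min\{q^2\alpha^{2k},v_{k+1}\}$. We claim that $R\ge2^{-34}u_k$ for every $k$. This is clear if $r\ge2^{-34}u_k$, so assume $r<2^{-34}u_k$.

Choose $\varepsilon$ with $\varepsilon^2\alpha^{2k}=u_k/10$. Then $\varepsilon\le q$. By Lemmas 7 and 8, the model $M=M_{k,\varepsilon}$ is in the class, and
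$$\theta(M)^2\ge\frac{u_k}{12960},\qquad\log\{1+\chi^2(M)\}\le\frac y2,\qquad\text{where }y=\frac{nu_k}{L^{k+1}}.$$

Suppose $r>0$. Since $u_k\le v_{k+1}$, we have $y\le1+\log_+(L^{k+1}/w)$. If $y>1$, then $L^{k+1}/w<nu_k/w\le u_k/r$. So $y\le1+\log(u_k/r)$ in either case, and
$$r\{1+\chi^2(M)\}\le2\sqrt{ru_k}\le2^{-16}u_k\le\theta(M)^2/4 .$$
This conclusion is trivial if $r=0$. Now (9) gives $R\ge\theta(M)^2/4$, which proves the claim.

3. Let $k$ be the least index with $q^2\alpha^{2k}\le v_{k+1}$. Then $q^2\alpha^{2k}=u_k\lesssim R$. If $k\ge1$, then $v_k=u_{k-1}\lesssim R$. If $k=0$, then $v_0=1/n\lesssim R$ by (i). ∎

## B Proofs of the main results

### Proof of Theorem 1

**Step 1. Reductions for the upper bound.** The squared error is always at most $4$. If $L_\star=1$, then $e=b$ and $\Delta=0$, and Lemma 4(ii) proves (i). Otherwise the model satisfies Assumption 1 with $L_\star\le L$. Since $\Phi_w$ is nondecreasing in $L$, we may assume $L=L_\star$.

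Write $\Phi=\Phi_w(C)$. We may assume $\Phi\le1/320$. Then, for some $k$,
$$\Phi=w/n+q^2\alpha^{2k}+v_k(w),\qquad\text{and so}\qquad\tau/T\le1/n\le\Phi .$$
Define
$$\vartheta=\min\{1,\tau/h\},\qquad\kappa=\vartheta h\Lambda/T,\qquad a_j=\kappa\Lambda^{j-1}\ell_j\quad(j\ge1),$$
where $\ell_j$ is given by the formula of Definition 5 for all $j\ge1$. By the choice of $h$, $L^{h-1}<4$. If $h=1$, then $\kappa=L/T$. If $h\ge2$, then $\Lambda<16$ and $\kappa\le16\tau/T$. In both cases $\kappa\le16/n$. Also $a_{j+1}\ge4a_j$.

**Step 2. Errors of the intervals.** For $1\le j\le N$, put $E_j=\mathbb E\operatorname{dist}(m_j,I_j)^2$. Lemmas 2, 3 and 4(iii) give $E_j\lesssim\epsilon_j\vartheta\exp\{-s_j/(2\epsilon_j)\}$. Recall that $1/N\le4h/T$.

Call level $j$ *deep* if $h\Lambda^j\ge\tau$. At a deep level, $s_j/\epsilon_j=4\ell_j$ and $\epsilon_j\vartheta\lesssim\kappa\Lambda^{j-1}$. Since $\Lambda\ge4$,
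$$\sum_{j\text{ deep}}E_j\lesssim\kappa\sum_{j\ge1}\Lambda^{j-1}\min\Big\{1,\frac{w^2}{\Lambda^{2(j-1)}}\Big\}\lesssim\kappa w\lesssim\Phi.\tag{10}$$
If level $j$ is not deep, then $\vartheta=1$, $\epsilon_j\lesssim\tau/T$ and $s_j/\epsilon_j=4a_jT/\tau$. Hence
$$E_j\lesssim\frac\tau T\exp\Big(-\frac{2a_jT}\tau\Big).\tag{11}$$

**Step 3. The case $\Phi>\vartheta^2/320$.** Here $\vartheta<1$. So $h>\tau\ge1$, and every level is deep. Since $h\ge2$ and $L^{h-1}<4$, we have $\zeta\le3/h$. Lemma 4(i) gives $\Delta^2\le9\vartheta^2\lesssim\Phi$. By Lemma 4(ii) and (iii), $\mathbb E(\hat\theta_0-\theta)^2\lesssim\Phi$, and $(m_j-\theta)^2\lesssim\Phi$ at every level. Lemma 5 with $j_*=0$, together with (10), proves (i).

**Step 4. The case $\Phi\le\vartheta^2/320$.** Let $j_0=\lceil k/h\rceil+1$. Then $k\le(j_0-1)h\le k+h-1$, so $\Lambda^{j_0-1}\le4L^k$ and
$$a_{j_0}\le64(1+\log4)\,v_k(w)\le160\,\Phi .$$
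It follows that $j_0\le\Lambda^{j_0}\le Ta_{j_0}/(\vartheta h)\le T/(2h)$. Thus $j_0\le N$.

Let $j_*$ be the largest $j\le N$ with $a_j\le160\Phi$, so that $j_*\ge j_0$. By Lemma 5,
$$\mathbb E(\hat\theta^w-\theta)^2\lesssim\mathbb E|I_{j_*}|^2+\max_{j\ge j_*}(m_j-\theta)^2+\sum_{j\ge j_*}E_j .$$
We bound the three terms in turn.

- We have $s_{j_*}\vartheta\lesssim a_{j_*}\lesssim\Phi$. Hence $s_{j_*}V_{j_*}\lesssim\Phi$ and $s_{j_*}^2\lesssim\Phi^2/\vartheta^2\le\Phi$. Also $\epsilon_{j_*}\lesssim s_{j_*}+\tau/T$. Lemma 3 gives $\mathbb E|I_{j_*}|^2\lesssim\Phi$.
- For $j\ge j_*$, Lemma 4 gives $|m_j-\theta|\le2q\alpha^k+8\tau/T\lesssim\sqrt\Phi$.
- For $j_*<j\le N$, we have $a_j\ge4^{j-j_*-1}\cdot160\Phi\ge4^{j-j_*-1}\tau/T$. By (11), the levels $j\ge j_*$ that are not deep contribute $O(\tau/T)$ in total. The deep levels contribute $O(\Phi)$ by (10).

This proves (i).

**Step 5. The lower bound.** Let $\tilde\theta$ and $w$ be as in (ii), and write $R=R_T(t_0,\zeta,C;\tilde\theta)$. If $n<1$, Lemma 9(i) gives $R\gtrsim1\ge\Phi_w(C)$.

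Suppose $n\ge1$. The classes increase with $C$, so $R\ge R_T(t_0,\zeta,1;\tilde\theta)$. Together with Lemma 9(i), this gives $R\gtrsim w/n$. Since $M_0\in\mathcal M_T(t_0,\zeta,1)$, we have $w\ge n\,\mathbb E_{M_0}\tilde\theta^2$. Lemma 9(ii) then bounds the remaining term of $\Phi_w(C)$. ∎

### Proof of Theorem 2

Since $\Phi_w\ge\Psi$ for every $w$, Theorem 1(ii) gives the lower bound. For the upper bound, let $k$ minimize $q^2\alpha^{2k}+L^k/n$ and take $w=L^k$. Then $\Phi_w(C)\le2\Psi(C)$, and Theorem 1(i) applies. ∎

### Proof of Theorem 3

Put $x=nq^2$, $y=n\mathfrak h=x^{1-\beta}$ and $\ell=1+\log_+(y/w)$. For $z\ge1$, define
$$G(z)=xz^{-\beta/(1-\beta)}+z\{1+\log_+(z/w)\}.$$
Since $\alpha^2=L^{-\beta/(1-\beta)}$, we have $G(L^k)=n\{q^2\alpha^{2k}+v_k(w)\}$. It suffices to compare $w+\min_kG(L^k)$ with $w+y\ell^\beta$.

If $y\le1$, then $1\le\min_kG(L^k)\le2$ and $y\ell^\beta\le1$. The ratio of the two quantities lies in $[1,3]$.

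Suppose $y>1$, and let $z_*=y\ell^{\beta-1}$. Since $1\le\ell\le y$, we have $1\le z_*\le y$. At $z_*$, the first term of $G$ equals $y\ell^\beta$. The second term lies between $y\ell^\beta/2$ and $y\ell^\beta$, because
$$\ell/2\le\ell-\log\ell\le1+\log_+(z_*/w)\le\ell .$$
The first term decreases in $z$ and the second increases. Therefore
$$\min_kG(L^k)\ge y\ell^\beta/2.\tag{12}$$

Rounding $z_*$ down to a power of $L$ multiplies $G$ by at most $\alpha^{-2}$. Rounding up multiplies it by at most $L(1+\zeta)\le L^2$. Since $D=\min\{\alpha^{-2},L^2\}$, we get $\min_kG(L^k)\le2Dy\ell^\beta$. This proves the claim for $\Phi_w$.

For $\Psi$, delete the logarithm from $G$ and take $\ell=1$. The same argument places $\min_kG(L^k)$ between $\max(1,y)$ and $2D\max(1,y)$. Comparing with $1+y$ finishes the proof. ∎

### Proof of Theorem 4

With $(t_0,\zeta)$ fixed, we have $n\asymp T$ and $\mathfrak h\asymp T^{-\beta}q^{2(1-\beta)}$. In parts (a)–(c), $w$ is the index assigned to an estimator by Theorem 1(ii).

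(a) Since $1+\log_+(n\mathfrak h)\asymp\log(2+Tq^2)$, Theorem 3 shows that $\Phi_1$ has order (2). The cap at one is immaterial, because (2) is bounded. Theorem 1(i) gives the upper bound. If the risk at $C=1$ is $O(1/T)$, as it is for $\hat\theta^1$, then $w=O(1)$. The inequality $1+\log_+y\le(1+\log w)\{1+\log_+(y/w)\}$ shows that $\Phi_w\gtrsim\Phi_1$. Theorem 1(ii) gives the lower bound.

(b) The upper bound follows from (a) and Theorems 2 and 3. The ratio is always at least one, so for the lower bound we may assume that $T$ is large. If $w\ge T^{(1-\beta)/2}$, the ratio at $C=1$ is at least of order $w$, and hence at least of order $(\log T)^\beta$. Otherwise $\log_+(n\mathfrak h/w)\gtrsim\log T$ at $C=2$. Theorems 1–3 then show that the ratio at $C=2$ is at least of order $(\log T)^\beta$.

(c) By Theorems 1(ii) and 3, the hypothesis forces $\log_+(n\mathfrak h/w)=O(1)$. Hence $w\gtrsim T^{1-\beta}$. For large $T$, the risk at $C=1$ therefore equals $w/n\gtrsim T^{-\beta}$.

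(d) The contraction coefficient of $M_0$ is $1-\lambda<\alpha$. So $M_0\in\mathcal M_T(t,\zeta,C)$ for all $T$ and for some fixed $t<t_0$ covered by the hypothesis. Put $\beta'=2/(2+t\zeta)>\beta$ and $w=\max\{1,n\,\mathbb E_{M_0}\tilde\theta_T^2\}$. Then $w\le T^{1-\beta'+o(1)}$, while $n\mathfrak h\asymp T^{1-\beta}$. Thus $\log_+(n\mathfrak h/w)\gtrsim\log T$ for large $T$. Lemma 9(ii) and (12) give the claim. ∎
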